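# Approximating the Value of Adaptability with Quasi-Polynomially Many Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the choice of $k$ contingency plans for a linear optimization problem with $m$ uncertain constraints, a compact convex uncertainty set, and continuous adaptable variables. Suppose the constraints are scaled so that the uncertainty moves each by at most one. We give a single static robust program, with $m^{O(\varepsilon^{-2}\log k)}$ blocks of variables and constraints, whose value is at most that of the best $k$ plans. Its solutions yield $k^{O(\varepsilon^{-4}\log^2 m)}$ plans of the same cost, one of which violates no constraint by more than $\varepsilon$ in any given scenario. Neither count depends on the dimension of the decisions or of the uncertainty. For small fixed $\varepsilon$, the exponent $\log k$ in the time to compute such a value is optimal under Gap-ETH.

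For nonnegative packing problems we remove the scaling assumption. We obtain exactly feasible plans, within a factor $1+\varepsilon$ of the best $k$, whose number is quasi-polynomial in $k$ and $m$ for fixed $\varepsilon$. For nonnegative packing or covering problems over the convex hull of $K$ matrices, we also characterize the value of adaptability. Up to a factor $1+\varepsilon$ in cost, $k$ plans are worth as much as reducing the uncertainty to radius $1/\log k$, where the radius is determined up to factors polynomial in $\log m$, $\log K$ and $1/\varepsilon$.

## 1 Introduction

A robust linear program fixes its decisions before the data are known. Finite adaptability, introduced by Bertsimas and Caramanis ([5],[6]), relaxes this requirement: $k$ contingency plans are prepared, and one is chosen after the data arrive. In other words, the decision-maker is told $\log_2 k$ bits about the data. The paper [5] asks how the plans should be chosen, how their value grows with $k$, and how to certify that $k$ plans cannot reach a given cost. It proves NP-hardness for $k=2$, and offers a heuristic based on hyperplane splits.

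These questions have remained difficult when the constraints are uncertain. The bilinear formulation of [5] and the integer formulation of [14] grow exponentially with $k$. Branch-and-bound [25] and partitioning methods ([8],[23],[24]) are useful in practice, but we know of no subexponential bound on the work they need to approach the best $k$ plans.

Polynomial algorithms are known for $k\le3$ with certain matrices and a bounded number of extreme scenarios [16], and for fixed $k$ in fixed dimensions [11]. See [22] for the complexity of exact variants. Other work compares finite adaptability with full adaptability, through geometric parameters [9], worst-case examples [13], or counts of regions [18].

We show that the exponential dependence on $k$ disappears if one accepts a small error, and a polylogarithmic factor in the number of bits. To our knowledge, this is the first quasi-polynomial guarantee relative to the best $k$ plans that holds under constraint uncertainty for all $k$ and in all dimensions.

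**Contributions and Paper Outline**

Section 2 defines the problem. Throughout, the uncertainty set is convex and the adaptable variables are continuous.

Section 3 contains the main result, Theorem 1. It applies to coefficients of any sign, with here-and-now variables allowed, and measures violations relative to the effect of the uncertainty on each constraint. We index plans by lists of $O(\varepsilon^{-2}\log k)$ constraints, and ask that they perform well under a form of cross-validation. This requirement is linear in the plans, and no partition has to be chosen.

The analysis combines the symmetrization of Vapnik and Chervonenkis [26] with sparse mixed strategies [2]. Its rounding step follows the pattern of the sample compression scheme of Moran and Yehudayoff [21]. Letting decisions depend on weights on the constraints is related to the dual formulation of [7].

Section 4 treats nonnegative packing problems over any compact convex set. Theorem 2 gives exact feasibility and a multiplicative guarantee, with no assumption on the magnitude of the data. The number of bits is polynomial in $\log k$, $\log m$ and $1/\varepsilon$.

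Section 5 treats nonnegative packing and covering problems whose uncertainty set is given by its extreme points. This includes the scheduling model of [5]. Theorem 3 bounds the $k$-adaptable value from both sides by the robust value of the worst small neighborhood of a scenario. It gives short certificates, and a hyperplane splitting rule that runs in time polynomial in $\log k$.

Section 6 gives two limits, both under standard complexity assumptions. The time needed to compute the bound of Theorem 1 has the right exponent, and the number of plans cannot be reduced to $k^{O(1)}$.

## 2 The Basic Setup

Let $\mathcal P$ be a nonempty compact convex set of scenarios $\xi$. There are here-and-now variables $u$ and adaptable variables $x$. The certain constraints are $(u,x)\in Z$, where $\{x:(u,x)\in Z\}$ is convex for every $u$. Thus $u$ may be discrete. The uncertain constraints are
$$h_i(\xi,u,x)\le0,\qquad i\in[m]=\{1,\dots,m\},$$
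where $h_i$ is affine in $\xi$, and affine in $(u,x)$. For a tolerance $\tau\in\mathbb R$, define
$$
\mathrm{Adapt}_k^\tau(\mathcal P)\triangleq\left[\begin{array}{ll}\inf:&c'u\\ \text{s.t.}:&(u,x_j)\in Z,\quad j\in[k]\\ &\forall\xi\in\mathcal P\ \ \exists j\in[k]:\ \max_i h_i(\xi,u,x_j)\le\tau\end{array}\right].
$$
We omit $\tau$ when it is zero. A negative $\tau$ is a safety margin. The model of [5] is the case where $u$ is a scalar upper bound on the cost of $x$. The static value is $\mathrm{Robust}(\mathcal P)=\mathrm{Adapt}_1(\mathcal P)$. From now on $k,m\ge2$ and $0<\varepsilon\le1/2$.

In Sections 3 and 6 the constraints are scaled as follows.

**Scaling Assumption:** *$|h_i(\xi,u,x)-h_i(\xi',u,x)|\le1$ for all $i$, all $\xi,\xi'\in\mathcal P$, and all $(u,x)\in Z$.*

Such a scaling exists whenever $Z$ is bounded, or only the right hand side is uncertain. In the latter case, a tolerance of $\varepsilon$ can be taken to mean a fraction $\varepsilon$ of the range of each right hand side.

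In Sections 4 and 5 there is no scaling assumption and no here-and-now variable. There $\mathcal P$ consists of nonnegative $m\times n$ matrices, plans lie in a nonempty polytope $X\subseteq\mathbb R^n_+$, and the cost is
$$f(A,x)=\max_i(Ax)_i\quad\text{(packing)},\qquad\text{or}\qquad f(A,x)=1/\min_i(Ax)_i\quad\text{(covering)},$$
with $1/0=\infty$. We then write
$$\mathrm{Adapt}_k(\mathcal P)=\inf_{x_1,\dots,x_k\in X}\ \sup_{A\in\mathcal P}\ \min_j f(A,x_j).\tag{2.1}$$
Take $X=\{x\ge0:c'x=1\}$ with $c>0$. Then the covering value is the $k$-adaptable value of $\min\{c'x:Ax\ge\mathbf 1,\,x\ge0\}$. The packing value is the reciprocal of that of $\max\{c'x:Ax\le\mathbf 1,\,x\ge0\}$. In both cases, rescaling turns plans for (2.1) into exactly feasible plans.

We use the minimax theorem, the Chernoff bound, and the following form of Hoeffding's inequality (see [10]). Let $Y_1,\dots,Y_N$ have mean zero, and let each be an average of $t$ independent variables with values in intervals of length $L$. Then
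$$\mathbb E\max_jY_j\le L\sqrt{\frac{\ln N}{2t}}.\tag{2.2}$$
The $Y_j$ may depend on each other. We write $\Delta_N$ for the probability simplex in $\mathbb R^N$.

## 3 A Linear Formulation of Finite Adaptability

### 3.1 The Formulation

Fix $\tau$. An *extended plan* is a triple $w=(u,x,s)$ with $(u,x)\in Z$ and $s\in\mathbb R^m_+$. The vector $s$ absorbs slack that no scenario can use. Put
$$g_i(\xi,w)=h_i(\xi,u,x)+s_i-\tau.$$
Let $W$ be the set of extended plans with $|g_i(\xi,w)|\le1$ for all $i$ and all $\xi\in\mathcal P$. For fixed $u$, this set is convex.

For a list of constraints $S=(S_1,\dots,S_t)\in[m]^t$, let $g_S=\frac1t\sum_{\nu=1}^tg_{S_\nu}$. Given two lists $S,T$ and signs $\sigma\in\{-1,1\}^t$, let $S^\sigma,T^\sigma$ be the lists obtained by exchanging $S_\nu$ and $T_\nu$ wherever $\sigma_\nu=-1$.

Our formulation has one plan for each list, all sharing the same $u$:
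$$
\mathrm{Lin}_t\triangleq\left[\begin{array}{lll}\inf:&c'u\\ \text{s.t.}:&w_S=(u,x_S,s_S)\in W,&\forall S\in[m]^t\\ &\displaystyle2^{-t}\sum_\sigma g_{T^\sigma}(\xi,w_{S^\sigma})\le\varepsilon/2,&\forall S,T\in[m]^t,\ \forall\xi\in\mathcal P\end{array}\right].\tag{3.1}
$$
The last constraint splits $2t$ rows at random into two halves. The plan named by one half must, on average, nearly satisfy the other half.

This is a static robust problem, with no disjunctions. If $Z$ is a polyhedron and $\mathcal P$ is a polytope, given by vertices or by inequalities, then LP duality turns it into a linear program. Its size is $m^{O(t)}$ times a polynomial in the input size.

**Theorem 1** *Suppose the Scaling Assumption holds. Let*
$$t=\lceil32\varepsilon^{-2}\ln k\rceil,\qquad r=\lceil8\varepsilon^{-2}\ln m\rceil,\qquad k'=m^{tr}=k^{O(\varepsilon^{-4}\log^2m)}.$$
*Then*
$$\mathrm{Adapt}_{k'}^{\tau+\varepsilon}(\mathcal P)\ \le\ \mathrm{Lin}_t\ \le\ \mathrm{Adapt}_k^\tau(\mathcal P).$$
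*Given a feasible solution of (3.1), the $k'$ plans are the averages of $r$ of the vectors $x_S$, with repetitions allowed.*

The next two lemmas prove the two inequalities.

**Lemma 1** *If $(u,x_1,\dots,x_k)$ is feasible at tolerance $\tau$, then (3.1) has a feasible solution with the same $u$.*

PROOF. Discard every plan that serves no scenario. By the Scaling Assumption, each remaining plan has
$$M_{ij}\triangleq\max_{\xi\in\mathcal P} h_i(\xi,u,x_j)\le\tau+1.$$
Extend it to $w_j$ by setting $s_{ij}=\max\{0,\tau-M_{ij}\}$. Then $\max_\xi g_i(\xi,w_j)\in[0,1]$, and the Scaling Assumption gives $w_j\in W$.

If $h_i(\xi,u,x_j)\le\tau$, then $g_i(\xi,w_j)\le0$, because either $s_{ij}=0$ or the maximum of $g_i(\cdot,w_j)$ is zero. Hence every $\xi\in\mathcal P$ has a $j$ with $g_i(\xi,w_j)\le0$ for all $i$.

Fix a list $S$. Since $\mathcal P$ is compact and convex, the minimax theorem gives
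$$\min_{p}\max_{\xi\in\mathcal P}\sum_jp_j\,g_S(\xi,w_j)=\max_{\xi\in\mathcal P}\min_jg_S(\xi,w_j)\le0,$$
where $p$ ranges over probability vectors. Choose a minimizer and let $w_S=\sum_jp_jw_j\in W$. Then
$$g_S(\xi,w_S)\le0\qquad\forall\xi\in\mathcal P.\tag{3.2}$$

Now fix $S,T$ and $\xi$. Apply (3.2) to the list $S^\sigma$, and use that $w_{S^\sigma}$ is a convex combination of the $w_j$:
$$
\begin{aligned}
g_{T^\sigma}(\xi,w_{S^\sigma})&\le g_{T^\sigma}(\xi,w_{S^\sigma})-g_{S^\sigma}(\xi,w_{S^\sigma})\\
&\le\max_j\ \frac1t\sum_{\nu=1}^t\sigma_\nu\big[g_{T_\nu}(\xi,w_j)-g_{S_\nu}(\xi,w_j)\big].
\end{aligned}
$$
The brackets lie in $[-2,2]$ and do not depend on $\sigma$. By (2.2) with $L=4$, the average of the last expression over $\sigma$ is at most $\sqrt{8\ln k/t}\le\varepsilon/2$. $\square$

**Lemma 2** *Let $(w_S)$ be feasible for (3.1). For every $\xi\in\mathcal P$, some average $\bar x$ of $r$ of the vectors $x_S$ satisfies $(u,\bar x)\in Z$ and $\max_ih_i(\xi,u,\bar x)\le\tau+\varepsilon$.*

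PROOF. Fix $\xi$ and $y\in\Delta_m$. Draw all $2t$ entries of $S$ and $T$ independently from $y$. For each $\sigma$, the pair $(S^\sigma,T^\sigma)$ has the same distribution as $(S,T)$. Taking expectations in the last constraint of (3.1) therefore gives
$$\mathbb E_S\sum_iy_i\,g_i(\xi,w_S)=\mathbb E_{S,T}\,g_T(\xi,w_S)\le\varepsilon/2.$$
Thus every $y$ has a list $S$ with $\sum_iy_ig_i(\xi,w_S)\le\varepsilon/2$. By the minimax theorem, there is a distribution $\pi$ on lists such that
$$\mathbb E_{S\sim\pi}\,g_i(\xi,w_S)\le\varepsilon/2\qquad\forall i.$$

Draw $r$ lists independently from $\pi$, and let $\bar w=(u,\bar x,\bar s)$ be the average of their plans. By (2.2) with $L=2$,
$$\mathbb E\max_ig_i(\xi,\bar w)\le\varepsilon/2+\sqrt{2\ln m/r}\le\varepsilon.$$
So some outcome has $\max_ig_i(\xi,\bar w)\le\varepsilon$. Since $\bar s\ge0$, it has $\max_ih_i(\xi,u,\bar x)\le\tau+\varepsilon$. Convexity gives $(u,\bar x)\in Z$. $\square$

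Only the $m^t$ vectors $x_S$ need to be stored. Once $\xi$ is observed, the distribution $\pi$ is found by a linear program.

### 3.2 Exact Feasibility and Affine Rules

Taking $\tau=-\varepsilon$ gives exactly feasible plans that compete with any $k$ plans having safety margin $\varepsilon$. In the next two cases no margin is needed. As in [5], the cost of a family of plans is the largest of their costs.

**Corollary 1** *Let $\mathcal P$ be a polytope, let $c\ge0$, and suppose the static problem is feasible.*

*(1) Consider $\min\{c'x:Ax\ge b,\,x\ge0\}$, with $A$ certain and $b\in\mathcal P\subseteq\mathbb R^m_+$. Formulation (3.1) yields $k^{O(\varepsilon^{-4}\log^2m)}$ exactly feasible plans of cost at most $\mathrm{Adapt}_k(\mathcal P)+\varepsilon\,\mathrm{Robust}(\mathcal P)$.*

*(2) Consider $\min\{c'x:Ax\ge\mathbf 1,\,x\ge0\}$ with $A\in\mathcal P$. Suppose $\rho\ge1$ and $0\le A\le\rho B$ entrywise for all $A,B\in\mathcal P$. Formulation (3.1) yields $k^{O(\rho^4\varepsilon^{-4}\log^2m)}$ exactly feasible plans of cost at most $\mathrm{Adapt}_k(\mathcal P)/(1-\varepsilon)$.*

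PROOF. (1) Let $b_R$ be the coordinatewise maximum of $\mathcal P$, and let $x_R$ be an optimal static solution. Divide row $i$ by $(b_R)_i$, moving it into $Z$ if $(b_R)_i=0$. Theorem 1 provides, for each $b$, a plan with $Ax\ge b-\varepsilon b_R$. Add $\varepsilon x_R$ to every plan.

(2) Give row $i$ its own adaptable vector $x^i$. Put into $Z$ the constraints $0\le x^i\le x$ and $(Ax^i)_i\le\rho$ for all $A\in\mathcal P$. Let $h_i=(1-(Ax^i)_i)/\rho$, so that the Scaling Assumption holds. An original plan $x$ extends by
$$x^i=x\big/\max\{1,\min_{A\in\mathcal P}(Ax)_i\},$$
and serves the same scenarios. Apply Theorem 1 with $\varepsilon/\rho$ in place of $\varepsilon$, and divide the resulting plans by $1-\varepsilon$. $\square$

Theorem 1 also covers the combination of finite adaptability with the affine adaptability of [4]. Suppose the coefficients of $x$ are certain, and each $h_i$ varies by at most one over $\mathcal P\times Z$. Regard as a plan any affine rule $x(\cdot)$ with $(u,x(\xi))\in Z$ for all $\xi\in\mathcal P$. For fixed $u$ these rules form a convex set. Moreover, $h_i(\xi,u,x(\xi))$ is affine in $\xi$, and affine in $u$ and the coefficients of the rule. So the theorem holds unchanged for the best $k$ such rules.

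## 4 Packing Constraints

In a packing problem, a plan that suits one scenario may be arbitrarily bad in another. Theorem 1 then gives no multiplicative guarantee. We first show that if $k$ plans suffice, then every scenario is nearly served by a mixture of them whose worst-case cost is moderate.

**Lemma 3** *Consider the packing cost. Let $v>0$, and suppose $\min_{j\in[k]}f(A,x_j)\le v$ for all $A\in\mathcal P$. Put*
$$R=4\varepsilon^{-1}\ln(2k)\ln(4N),$$
*where $N=k+1$. If $\mathcal P$ is the convex hull of $K$ matrices, we may instead take $N=K$. Then every $A\in\mathcal P$ has a $p\in\Delta_k$ with*
$$\sum_jp_jf(A,x_j)\le\frac v{1-\varepsilon},\qquad\text{and}\qquad\sum_jp_jf(B,x_j)\le Rv\quad\forall B\in\mathcal P.$$

PROOF. Let $J=\{j:f(A,x_j)\le v/(1-\varepsilon)\}$, which is nonempty. Suppose that no $p$ supported on $J$ satisfies the second condition. By the minimax theorem and Carathéodory's theorem, there are at most $k+1$ matrices $B_l\in\mathcal P$, and positive weights $\omega_l$ summing to one, such that
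$$\sum_l\omega_lf(B_l,x_j)>Rv\qquad\forall j\in J.$$
If $\mathcal P$ is the convex hull of $K$ matrices, we may choose the $B_l$ among them, because $f$ is convex in its first argument. So we may assume there are at most $N$ terms.

We perturb $A$ with heavy-tailed random weights, a device also used in precision sampling [3]. Let $\alpha=\varepsilon/(4\ln(4N))$, let the $U_l$ be independent and uniform on $(0,1]$, and put $\lambda_l=\alpha\omega_l/U_l$. With probability at least $3/4$, we have $U_l\ge\omega_l/4$ for every $l$. Moreover,
$$\mathbb E\sum_l\lambda_l\,\mathbf 1\{U_l\ge\omega_l/4\}=\alpha\sum_l\omega_l\ln(4/\omega_l)\le\alpha\ln(4N)=\varepsilon/4.$$
Together with Markov's inequality, this shows that $\sum_l\lambda_l\le\varepsilon$ with probability at least $1/2$.

On the other hand, for $j\in J$,
$$\Pr\big[\lambda_lf(B_l,x_j)\le v\ \ \forall l\big]=\prod_l\Big(1-\frac{\alpha\omega_lf(B_l,x_j)}v\Big)_+<e^{-\alpha R}=\frac1{2k}.$$
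Hence there is an outcome in which $\sum_l\lambda_l\le\varepsilon$, and every $j\in J$ has an $l$ with $\lambda_lf(B_l,x_j)>v$. For this outcome, let
$$\tilde A=\Big(1-\sum_l\lambda_l\Big)A+\sum_l\lambda_lB_l\in\mathcal P.$$
Plans outside $J$ cost more than $v$ at $\tilde A$, since $\tilde A\ge(1-\varepsilon)A$. Plans in $J$ do too, since $\tilde A\ge\lambda_lB_l$ for each $l$. This contradicts the hypothesis. $\square$

Take $R$ with $N=k+1$, and put
$$t=\lceil2R\varepsilon^{-2}\ln(k+1)\rceil,\qquad r=\lceil3R\varepsilon^{-2}\ln(2m)\rceil.$$
Write $(Ax)_S=\frac1t\sum_\nu(Ax)_{S_\nu}$. The counterpart of (3.1) is
$$
\left[\begin{array}{lll}\min:&\lambda\\ \text{s.t.}:&x_S\in X,\quad Ax_S\le R\lambda\mathbf 1,&\forall S\in[m]^t,\ \forall A\in\mathcal P\\ &\displaystyle2^{-t}\sum_\sigma(Ax_{S^\sigma})_{T^\sigma}\le\lambda,&\forall S,T\in[m]^t,\ \forall A\in\mathcal P\end{array}\right].\tag{4.1}
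$$

**Theorem 2** *Consider a packing problem over any compact convex set $\mathcal P$ of nonnegative matrices, and take an optimal solution of (4.1). The averages of $r$ of the vectors $x_S$ form a family of at most*
$$m^{tr}=\exp\big(O(\varepsilon^{-6}\log^5k\,\log^2m)\big)$$
*plans, whose cost is at most $(1+9\varepsilon)\,\mathrm{Adapt}_k(\mathcal P)$.*

PROOF. Let $v>\mathrm{Adapt}_k(\mathcal P)$, and choose plans $x_1,\dots,x_k$ that satisfy the hypothesis of Lemma 3. We first show that $\lambda=(1+5\varepsilon)v$ is feasible in (4.1). The set
$$Q=\Big\{p\in\Delta_k:\ \sum_jp_jf(B,x_j)\le Rv\ \ \forall B\in\mathcal P\Big\}$$
is compact and convex. By Lemma 3 it is nonempty, and for every list $S$,
$$\max_{A\in\mathcal P}\min_{p\in Q}\sum_jp_j(Ax_j)_S\le\frac v{1-\varepsilon}.$$
The minimax theorem gives $p^S\in Q$ such that $x_S=\sum_jp^S_jx_j$ has $(Ax_S)_S\le v/(1-\varepsilon)$ for all $A\in\mathcal P$. Since $p^S\in Q$, the first line of constraints holds.

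For the second line, fix $A,S,T$. Let $\beta_{ij}=(Ax_j)_i/f(A,x_j)\in[0,1]$, with $0/0=0$, and put
$$Y_j(\sigma)=\frac1t\sum_\nu\big[\beta_{T^\sigma_\nu,j}-(1+\varepsilon)\beta_{S^\sigma_\nu,j}\big],\qquad Y=\max\{0,Y_1,\dots,Y_k\}.$$
Then
$$(Ax_{S^\sigma})_{T^\sigma}-(1+\varepsilon)(Ax_{S^\sigma})_{S^\sigma}=\sum_jp_j^{S^\sigma}f(A,x_j)\,Y_j(\sigma)\le Rv\,Y(\sigma).\tag{4.2}$$

Let $\theta=\varepsilon/2$. With $a=\beta_{T_\nu,j}$ and $b=\beta_{S_\nu,j}$, the $\nu$th bracket in $Y_j$ equals $\sigma_\nu(1+\theta)(a-b)-\theta(a+b)$. For a uniform sign $\sigma_\nu$, its moment generating function at $\theta$ is at most
$$\exp\Big(\theta^2\big[\tfrac12(1+\theta)^2(a-b)^2-(a+b)\big]\Big)\le1,$$
because $(a-b)^2\le a+b$ and $(1+\theta)^2\le2$. Thus $\mathbb Ee^{\theta tY}\le k+1$, and Jensen's inequality gives
$$\mathbb EY\le\frac{\ln(k+1)}{\theta t}\le\frac\varepsilon R.$$
Averaging (4.2) over $\sigma$, the left side of the last constraint in (4.1) is at most
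$$\frac{1+\varepsilon}{1-\varepsilon}v+\varepsilon v\le(1+5\varepsilon)v.$$
Letting $v$ decrease, the optimal $\lambda$ is at most $(1+5\varepsilon)\mathrm{Adapt}_k(\mathcal P)$.

It remains to round. If $\lambda=0$, every $x_S$ has cost zero. Otherwise fix $A$. The first paragraph of the proof of Lemma 2 gives a distribution $\pi$ with $\mathbb E_\pi(Ax_S)_i\le\lambda$ for all $i$. These random variables lie in $[0,R\lambda]$. By the Chernoff bound, the average $\bar x$ of $r$ independent samples satisfies
$$\Pr\big[(A\bar x)_i>(1+\varepsilon)\lambda\big]\le e^{-\varepsilon^2r/(3R)}\le\frac1{2m}.$$
So some average has $f(A,\bar x)\le(1+\varepsilon)\lambda$. Finally, $(1+\varepsilon)(1+5\varepsilon)\le1+9\varepsilon$. $\square$

## 5 A Geometric View and an Efficient Algorithm

In this section $\mathcal P=\mathrm{conv}\{A^1,\dots,A^K\}$, where $K\ge2$ and the matrices are nonnegative. The cost is either the packing cost or the covering cost.

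### 5.1 The Local Robust Problem

Write $A(d)=\sum_ld_lA^l$. For $d\in\Delta_K$, let
$$N_\delta(d)=\{e\in\Delta_K:\tfrac12\|e-d\|_1\le\delta\}$$
be the set of weights reached by moving at most a mass $\delta$. Define
$$v_\delta(d)\triangleq\min_{x\in X}\ \max_{e\in N_\delta(d)}f(A(e),x),\qquad\mathrm{Local}(\delta)\triangleq\sup_{d\in\Delta_K}v_\delta(d).$$
The number $v_\delta(d)$, or its reciprocal in the covering case, is the value of a static robust linear program of polynomial size. At $\delta=0$, $\mathrm{Local}(\delta)$ is the re-optimization value of [5]. For $\delta\ge1$ it is $\mathrm{Robust}(\mathcal P)$. The next theorem says that $k$-adaptability follows this curve, at a radius of about $1/\log k$.

**Theorem 3** *For nonnegative packing and covering problems over the convex hull of $K$ matrices,*
$$(1-\varepsilon)^2\,\mathrm{Local}\left(\frac{\varepsilon^2}{4\ln(4K)\ln(2k)}\right)\le\mathrm{Adapt}_k(\mathcal P)\le\frac1{1-\varepsilon}\,\mathrm{Local}\left(\frac{4\ln K\,\ln(m+1)}{\varepsilon^2\ln k}\right).$$
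*Moreover, recursive hyperplane splits partition $\mathcal P$ into $k^{O(\varepsilon^{-4}\log m\log^2K)}$ convex regions, with one plan each, at cost at most $(1-\varepsilon)^{-3}\mathrm{Adapt}_k(\mathcal P)$. The region and plan of a given scenario can be computed in time polynomial in the input size, $\log k$ and $1/\varepsilon$.*

We prove the lower bound here, and the remaining assertions in Section 5.2.

**Lemma 4** *If $\delta\le\delta_k\triangleq\varepsilon^2/(4\ln(4K)\ln(2k))$, then $(1-\varepsilon)^2v_\delta(d)\le\mathrm{Adapt}_k(\mathcal P)$ for every $d\in\Delta_K$.*

PROOF. We may assume that $\mathrm{Adapt}_k(\mathcal P)$ is finite. Let $v>\mathrm{Adapt}_k(\mathcal P)$, and choose plans with $\min_jf(A,x_j)\le v$ on $\mathcal P$. It suffices to show that $v_\delta(d)\le v/(1-\varepsilon)^2$.

*Packing.* Apply Lemma 3 to $A(d)$ with $N=K$, and let $\bar x=\sum_jp_jx_j$. Note that $\delta R\le\varepsilon$. For $e\in N_\delta(d)$,
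$$f(A(e),\bar x)\le f(A(d),\bar x)+\sum_l(e_l-d_l)_+\,f(A^l,\bar x)\le\frac v{1-\varepsilon}+\varepsilon v\le\frac v{(1-\varepsilon)^2}.$$

*Covering.* We delete weight greedily, in the spirit of the elimination argument of Kleitman and Winston [17]. For a vector $0\le z\le d$, let
$$J(z)=\Big\{j:\ A(z)x_j\ge\frac{1-\varepsilon}v\,\mathbf 1\Big\}.$$
This set can only shrink as $z$ decreases. It is nonempty if $\|z\|_1\ge1-\varepsilon$, since some plan has cost at most $v$ at $A(z/\|z\|_1)$.

Start with $z=d$, and let $\wedge$ denote the coordinatewise minimum. While some $e\in N_\delta(d)$ satisfies
$$|J(z\wedge e)|<(1-\varepsilon)|J(z)|,$$
replace $z$ by $z\wedge e$. Each step removes mass at most $\sum_l(d_l-e_l)_+\le\delta$.

Suppose the process completed $s=\lceil\varepsilon^{-1}\ln k\rceil$ steps. Since $s\le\varepsilon^{-1}\ln(2k)$, the mass removed would be at most $s\delta\le\varepsilon$. This would give
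$$1\le|J(z)|<k(1-\varepsilon)^s\le1,$$
which is impossible. So the process stops earlier, with $J(z)$ nonempty.

Let $\bar x$ be the average of the plans in the final set $J(z)$. For every $e\in N_\delta(d)$, at least a fraction $1-\varepsilon$ of these plans lie in $J(z\wedge e)$, and hence satisfy $A(e)x_j\ge\frac{1-\varepsilon}v\mathbf 1$. The others contribute nonnegative amounts. Therefore $A(e)\bar x\ge\frac{(1-\varepsilon)^2}v\mathbf 1$. $\square$

### 5.2 The Algorithm

The algorithm keeps a guess $\hat d$ of the weights, and proposes the best local plan for that guess. If the plan fails, the decision-maker is told only the index of one row. The update is that of Littlestone's Winnow [19]; see [15] for its use in estimating a distribution.

**Algorithm 1:** Let $\delta\in(0,1]$, and let $A\in\mathcal P$ be the realized scenario. Start with $\hat d$ uniform.

(1) Compute $\hat v=v_\delta(\hat d)$ and an optimal plan $x$, by a fixed deterministic rule.

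(2) If $f(A,x)\le\hat v/(1-\varepsilon)$, return $x$. Otherwise, let $i$ be the first row responsible for the failure.

(3) For packing, put $\beta_l=\delta(A^lx)_i/\hat v$ and multiply $\hat d_l$ by $1+\varepsilon\beta_l$. For covering, put $\beta_l=\min\{1,\delta\hat v(A^lx)_i\}$ and multiply $\hat d_l$ by $1-\varepsilon\beta_l$.

(4) Normalize $\hat d$. Round it to a rational probability vector, keeping each entry at least $e^{-\delta\varepsilon^2/12}$ times its unrounded value. Go to (1).

**Lemma 5** *Algorithm 1 stops after at most $D=\lfloor4\ln K/(\delta\varepsilon^2)\rfloor$ updates. Over all $A\in\mathcal P$ it returns at most $(m+1)^D$ plans, and the cost of the returned plan is at most $\mathrm{Local}(\delta)/(1-\varepsilon)$.*

PROOF. Fix $d\in\Delta_K$ with $A=A(d)$. The relative entropy $\Phi=\sum_ld_l\ln(d_l/\hat d_l)$ is nonnegative, and is initially at most $\ln K$. We bound its decrease in one update, before rounding.

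*Packing.* Mixing $\hat d$ with weight $\delta$ on the $l$th vertex gives a point of $N_\delta(\hat d)$. Hence $\delta A^lx\le\hat v\mathbf 1$ for all $l$. In particular, the algorithm stops if $\hat v=0$. At an update we therefore have $\beta\in[0,1]^K$, $\hat d'\beta\le\delta$, and $d'\beta>(1+\varepsilon)\delta$. By concavity, $\ln(1+\varepsilon\beta_l)\ge\beta_l\ln(1+\varepsilon)$. So $\Phi$ decreases by
$$\sum_ld_l\ln(1+\varepsilon\beta_l)-\ln(1+\varepsilon\hat d'\beta)\ \ge\ \delta\big[(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\big]\ \ge\ \frac{\delta\varepsilon^2}3.$$

*Covering.* The algorithm stops if $\hat v=\infty$. At an update we have $d'\beta<(1-\varepsilon)\delta$. We claim that $\hat d'\beta\ge\delta$.

Let $H=\{l:\beta_l=1\}$. The claim is immediate if $H$ has $\hat d$-mass at least $\delta$. Otherwise, move all that mass to an index outside $H$, obtaining $e\in N_\delta(\hat d)$. The move does not increase the mean of $\beta$, and no entry in the support of $e$ is truncated. Hence
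$$\hat d'\beta\ge e'\beta=\delta\hat v(A(e)x)_i\ge\delta,$$
which proves the claim. Since $\ln(1-\varepsilon\beta_l)\ge\beta_l\ln(1-\varepsilon)$, the decrease in $\Phi$ is
$$\sum_ld_l\ln(1-\varepsilon\beta_l)-\ln(1-\varepsilon\hat d'\beta)\ \ge\ \delta\big[(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\big]\ \ge\ \frac{\delta\varepsilon^2}2.$$

Rounding increases $\Phi$ by at most $\delta\varepsilon^2/12$. So every update lowers $\Phi$ by at least $\delta\varepsilon^2/4$, and there are at most $D$ updates.

The proposed plan depends only on the sequence of rows reported so far, and there are at most $\sum_{s=0}^Dm^s\le(m+1)^D$ such sequences. The cost bound follows from Step (2), since $\hat v\le\mathrm{Local}(\delta)$. $\square$

PROOF OF THEOREM 3. The lower bound is Lemma 4. For the upper bound, let $\delta=4\ln K\ln(m+1)/(\varepsilon^2\ln k)$. If $\delta\ge1$, the static solution suffices. Otherwise $(m+1)^D\le k$, and Lemma 5 applies.

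For the partition, run Algorithm 1 with a rational $\delta\in[\delta_k/2,\delta_k]$. Then $D=O(\varepsilon^{-4}\log k\log^2K)$. Lemmas 4 and 5 give the number of regions and the cost. The scenarios that produce a given sequence of rows and then stop are described by linear inequalities in $A$, some of them strict. They therefore form a convex region.

Each scenario requires at most $D+1$ linear programs. The entries of $\hat d$ stay above $4^{-D}/K$, so $O(D+\log(K/(\delta\varepsilon)))$ binary digits suffice in Step (4). Hence all these programs have polynomial size. $\square$

This also addresses the question of short certificates raised in [5]. By Lemma 4, one weight vector $d$, together with a dual solution of its local problem, certifies a lower bound on $\mathrm{Adapt}_k(\mathcal P)$. By Lemma 5, the best bound of this form is matched, within a factor $(1-\varepsilon)^{-3}$, by the partition of Theorem 3.

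## 6 Right Hand Side Uncertainty and Complexity

We return to the setting of Theorem 1. Both limits below hold already for right hand side uncertainty.

The Gap Exponential Time Hypothesis (Gap-ETH; [12],[20]) asserts the following for some constant $\gamma>0$. Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, no $2^{o(n)}$-time algorithm distinguishes the case where it is satisfiable from the case where every assignment falsifies at least a fraction $\gamma$ of the clauses.

**Proposition 1** *Assume Gap-ETH. There is a constant $\varepsilon>0$ such that no algorithm running in time $m^{o(\log k)}$, times a polynomial in the input size, computes a number $z$ with*
$$\inf_{k'}\mathrm{Adapt}^\varepsilon_{k'}(\mathcal P)\le z\le\mathrm{Adapt}_k(\mathcal P).$$
*This holds under the Scaling Assumption, with $\mathcal P$ a cube.*

PROOF. We group clauses into blocks of size about $\sqrt n$, as in the lower bounds for free games [1]. By repeating clauses, and dividing $\gamma$ by at most four, we may assume there are $q^2$ clauses with $q=O(\sqrt n)$. Split them into $q$ blocks of $q$ clauses.

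Let $\mathcal P=[0,1]^n$. At a scenario $\xi$, the two literals of variable $a$ have values $\xi_a$ and $1-\xi_a$. Each block $b$ has an adaptable variable $x_b$, and the cost is $\frac1q\sum_bx_b$. For every choice of one literal from each clause of block $b$, require $x_b$ to be at least the average value of the chosen literals. There are $m\le q3^q$ constraints, and the Scaling Assumption holds.

The cheapest plan for $\xi$ has cost equal to the average, over all clauses, of the largest literal value in the clause. This is a convex function of $\xi$, so its maximum is the largest fraction of clauses that an assignment can satisfy.

If the formula is satisfiable, then any number of plans at tolerance $\varepsilon=\gamma/4$ costs at least $1-\gamma/4$.

If every assignment falsifies a fraction $\gamma$, round the cheapest plan of each scenario up to multiples of $\gamma/2$. This produces at most $k=(\lceil2/\gamma\rceil+1)^q$ plans, each of cost at most $1-\gamma/2$.

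So $z$ distinguishes the two cases. The instance has size $2^{O(\sqrt n)}$, and $\log m\log k=O(n)$. The assumed algorithm would therefore run in time $2^{o(n)}$. $\square$

For fixed $\varepsilon$ and polyhedral data, formulation (3.1) computes such a number in time $m^{O(\log k)}$ times a polynomial, which matches this bound.

**Proposition 2** *Unless NP has quasi-polynomial time algorithms, there is no constant $C$ and quasi-polynomial time algorithm with the following property. Given an instance that satisfies the Scaling Assumption and is feasible with $k\le m$ plans, it returns at most $k^C$ plans that are feasible at tolerance $1/5$.*

PROOF. Given a graph on $[m]$ with chromatic number $\chi\ge2$, let $\mathcal P=\Delta_m$. The uncertain constraints are $x\ge\xi$. The certain constraints are $x\in[1/2,1]^m$, and $x_i+x_l\le3/2$ for every edge $il$.

Each color class gives a plan equal to $1$ on the class and $1/2$ elsewhere. A scenario has at most one coordinate above $1/2$, so these $\chi$ plans are feasible.

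Conversely, at tolerance $1/5$, a plan serving the $i$th vertex of the simplex has $x_i\ge4/5$. The vertices served by one plan therefore form an independent set.

Running the algorithm for every $k\le m$ would thus color the graph with at most $\min\{\chi^C,m\}\le m^{1-1/C}\chi$ colors. But for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph within $m^{1-\eta}$ ([27]). $\square$

The best exponent of $k$ in the number of plans thus lies between an unbounded function of $m$ and $O(\log^2m)$, and we have not determined it. We also leave open whether Theorem 2 has a counterpart for covering problems over arbitrary convex sets, without the bounded ratio assumed in Corollary 1.
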